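# Exact sparsity of least favorable priors in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnstone (1994) simulated approximations to asymptotically least favorable priors for Besov balls and found their sample paths sparse when $p<2$. We show that, for Gaussian white noise and squared error loss, sparsity holds exactly at each noise level and needs no special basis. Let $\Theta$ be any compact convex set in Hilbert space, and let $D$ be its minimax risk divided by the noise variance. Every least favorable prior is carried by finite dimensional faces of $\Theta$, and the mean dimension of the face is at most a universal multiple of $D+D^{4/3}$. The exponent $4/3$ cannot be lowered.

For example, under a bound on the total variation of $f^{(m-1)}$, with the polynomial part of $f$ removed, least favorable signals are splines. As the noise level tends to zero, the number of knots lies between $cD$ and $D\log^6D$ with probability tending to one.

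For compact Besov and Triebel sequence balls, least favorable signals have finitely many non-zero coefficients if $p,q<2$, and finitely many zero coefficients if $2<p,q<\infty$. When $p=q<2$, the number of non-zero coefficients lies between $cD$ and $D\log^4D$ with probability tending to one.

**Key Words.** Minimax decision theory. Least favorable prior. Faces of convex sets. Besov and Triebel spaces. Total variation. Splines. White noise model.

## 1 Introduction

A least favorable prior displays the signals that make an estimation problem hard. For ellipsoids, Pinsker (1980) showed that Gaussian priors are asymptotically least favorable. Johnstone (1994) and Donoho and Johnstone (1998) extended his method to Besov balls in a wavelet basis. From simulated sample paths, Johnstone drew the heuristic that the hardest signals are sparse when $p<2$, at least in the wavelet domain.

Those simulations rest on three approximations. The constraint is imposed only in mean, the noise level tends to zero, and Bayes rules are replaced by threshold rules. It is natural to ask whether the true least favorable prior is sparse, how sparse it is, and whether wavelets are needed to see it. Asymptotic risk calculations cannot decide this, since an arbitrarily small perturbation destroys exact sparsity without changing the risk to first order.

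Exact results on least favorable priors have mostly concerned finite dimensions. Ghosh (1964) proved finiteness of the support for a bounded normal mean; see also Casella and Strawderman (1981). DasGupta (1985) found priors on the boundary for small convex sets. Dytso, Bustin, Poor and Shamai (2018) showed that the support is nowhere dense and Lebesgue null, and Barletta and Dytso (2026) bound the number of shells it occupies in a Euclidean ball. Closest in spirit is the work of Mattingly, Transtrum, Abbott and Machta (2018). They observed numerically that priors maximizing mutual information favor low dimensional boundaries of a model, and they introduced the mean boundary dimension that we study here for squared error loss.

This paper has three aims. The first is to bound the dimension of the faces carrying a least favorable prior by the minimax risk, for every compact convex set and with the best exponent (Section 3). The second is to prove Johnstone's heuristic in exact form, including a change of behavior at $p=2$ (Section 4). The third is to treat total variation balls, where no basis is given (Section 5). For Besov balls with $p=q<2$ and for total variation balls, we determine the number of terms in a least favorable signal up to logarithmic factors. Section 6 gives further examples, and proofs are collected in Section 7.

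## 2 Least favorable priors over compact sets

Let $H$ be a separable real Hilbert space with norm $|\cdot|$, and observe

$$y=\theta+\varepsilon z,\qquad \theta\in\Theta, \tag{1}$$

where $z$ is standard white noise on $H$ and $\Theta$ is compact. Put

$$R^*=R(\Theta,\varepsilon)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta|\hat\theta-\theta|^2,\qquad D=R^*/\varepsilon^2. \tag{2}$$

The minimax risk over $\mathbb R^d$ is $d\varepsilon^2$, so $D$ may be regarded as an effective dimension.

Write $b(\pi)$ for the Bayes risk of a prior $\pi$. A prior on $\Theta$ is *least favorable* if $b(\pi)=R^*$. Such priors exist, and all of them have the same posterior mean $\delta$, which is the unique minimax estimator. Its risk $r$ satisfies

$$r(\theta)\le R^*\ \text{ on }\Theta,\qquad r(\theta)=R^*\ \text{ on }\operatorname{supp}\pi. \tag{3}$$

These classical facts are recalled in Section 7.1. In the theorems below, $\pi$ is any least favorable prior.

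## 3 Faces and the second variation of risk

Suppose that $\Theta$ is convex. The vectors $v$ such that $\theta\pm tv\in\Theta$ for some $t>0$ form a linear space. Its dimension $k(\theta)$ is the dimension of the smallest face of $\Theta$ containing $\theta$. On the boundary of an $\ell_1$ ball, for instance, $k(\theta)+1$ is the number of non-zero co-ordinates. The function $k$ is Borel, since each set $\{k\ge j\}$ is $\sigma$-compact.

1°. *The Hessian of a risk function.* Take $\varepsilon=1$, and let $\hat\theta$ be a bounded estimator with loss $L=|\hat\theta-\theta|^2$ and risk $r$. For a unit vector $v$,

$$r(\theta+tv)=E_\theta\big[\,|\hat\theta-\theta-tv|^2\,e^{t\langle z,v\rangle-t^2/2}\big].$$

The second derivative at $t=0$ is therefore

$$r''(v)=2-4E_\theta\langle\hat\theta-\theta,v\rangle\langle z,v\rangle+E_\theta L\,(\langle z,v\rangle^2-1). \tag{4}$$

2°. *Summing over a face.* Suppose that $r''\le0$ on a subspace of finite dimension $k$, with orthogonal projection $Q$. If $\theta$ is a local maximum of $r$ over $\Theta$, such a subspace exists for every finite $k\le k(\theta)$. Summing (4) over an orthonormal basis gives

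$$2k\le 4E_\theta W-E_\theta L\chi,\qquad W=\langle\hat\theta-\theta,Qz\rangle,\quad \chi=|Qz|^2-k. \tag{5}$$

The left side is linear in $k$, while the right side is $O(\sqrt k)$. This is the source of sparsity.

**Theorem 1** *Let $\Theta$ be compact and convex, and let $\hat\theta$ be any estimator with values in $\Theta$. If $\theta$ is a local maximum over $\Theta$ of its risk $r$, and $d=r(\theta)/\varepsilon^2$, then*

$$k(\theta)\le 8d+2d^2\log\frac{(\operatorname{diam}\Theta)^2}{r(\theta)}, \tag{6}$$

*where the right side is read as $0$ if $d=0$. In particular, (6) holds throughout $\operatorname{supp}\pi$ with $r(\theta)=R^*$ and $d=D$.*

3°. *Averaging over the prior.* A least favorable prior gains nothing from being contracted toward a point of $\Theta$. This limits the size of its posterior covariance, and leads to a bound in which only $D$ appears.

**Theorem 2** *There is an absolute constant $c_1$ such that, for every compact convex $\Theta$ and every $\varepsilon>0$,*

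$$E_\pi k(\theta)\le c_1\,(D+D^{4/3}). \tag{7}$$

*Conversely, there are $c_2>0$ and a sequence of finite dimensional symmetric convex bodies, with $D\to\infty$, on which every least favorable prior has $E_\pi k(\theta)\ge c_2D^{4/3}$.*

**Remarks** 1. The risk of an affine estimator is convex, and so is maximized at an extreme point. Theorem 1 is a substitute for this fact for non-linear estimators. It also shows that the union of the faces satisfying (6), with $d=D$, has exactly the same minimax risk as $\Theta$.

2. Representer theorems place the solution of a convex regularization problem on a face whose dimension is bounded by the number of measurements (Fisher and Jerome (1975), Boyer et al. (2019)). In (1) there are infinitely many measurements, and the object is a worst case signal rather than an estimate. The minimax risk takes over the role of the number of measurements.

## 4 Besov and Triebel balls

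Let $\theta=(\theta_{jl})$, with $j\ge0$ and $0\le l<2^j$, be a sequence of wavelet coefficients, and let $I_{jl}=[l2^{-j},(l+1)2^{-j})$. Assume

$$0<p,q<\infty,\qquad \sigma>(1/p-1/2)_+,\qquad s=\sigma+1/2-1/p.$$

The Besov and Triebel quasi-norms are

$$\|\theta\|_b=\Big(\sum_j2^{jsq}\Big(\sum_l|\theta_{jl}|^p\Big)^{q/p}\Big)^{1/q},\qquad 
\|\theta\|_f=\Big\|\Big(\sum_{j,l}2^{j(\sigma+1/2)q}|\theta_{jl}|^q1_{I_{jl}}\Big)^{1/q}\Big\|_{L_p}.$$

Their balls are compact in $\ell_2$. They need not be convex, and for $p,q>1$ they have no flat faces. Nevertheless the method applies if we move along suitable curves. Let $N(\theta)$ be the number of non-zero coefficients.

**Theorem 3** *Let $\Theta$ be the ball of radius $C$ in either quasi-norm.*

*(i) If $p,q<2$, then for every $\varepsilon>0$, $N(\theta)$ is finite and bounded on $\operatorname{supp}\pi$.*

*(ii) If $p,q>2$, then for every $\varepsilon>0$, each $\theta\in\operatorname{supp}\pi$ has only finitely many zero coefficients. Their number obeys the bounds (6), with $d=D$, and (7).*

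*(iii) If $p=q<2$, there is $c=c(\sigma,p)>0$ such that, as $\varepsilon/C\to0$,*

$$\pi\{cD\le N(\theta)\le D\log^4D\}\to1,\qquad\text{where } D\asymp(C/\varepsilon)^{2/(2\sigma+1)}.$$

Part (iii) improves on the exponent $4/3$ because $\delta$ is close to an estimator whose loss is a sum of independent terms. The minimax Bayes method supplies that estimator.

## 5 Total variation balls

Fix an integer $m\ge1$. For a function $f$ on an interval $I$, let $T(f;I)$ be the total variation of $f^{(m-1)}$, that is, the mass of the measure $|f^{(m)}|$ on the interior of $I$. Consider

$$\Theta_m(C)=\{f\in L_2[0,1]:\ T(f;[0,1])\le C,\ \ f\perp\text{polynomials of degree}<m\}.$$

The second condition makes the set compact. Dropping it only adds $m\varepsilon^2$ to the minimax risk. Let $N(f)$ be the number of points in the support of $f^{(m)}$. If $N(f)<\infty$, then $f$ is a spline of degree $m-1$ with $N(f)$ knots.

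**Theorem 4** *Let $\Theta=\Theta_m(C)$. For every $\varepsilon>0$, $\operatorname{supp}\pi$ consists of splines with a bounded number of knots. There is $c=c(m)>0$ such that, as $\varepsilon/C\to0$,*

$$\pi\{cD\le N(f)\le D\log^6D\}\to1,\qquad\text{where } D\asymp(C/\varepsilon)^{2/(2m+1)}.$$

Here the constraint does not separate into co-ordinates. We compare $\delta$ instead with estimators that act separately on dyadic subintervals, at every scale down to the natural bandwidth $1/D$.

## 6 Sample paths from least favorable priors

Johnstone's two sparse examples have $(\sigma,p,q)=(1,1,1)$ and $(2,\frac12,\frac12)$. By Theorem 3, the exact least favorable paths in these cases are finite wavelet sums, with $\varepsilon^{-2/3+o(1)}$ and $\varepsilon^{-2/5+o(1)}$ terms respectively, in probability. By Theorem 4, a least favorable function of bounded variation is a step function with $\varepsilon^{-2/3+o(1)}$ jumps. Theorems 1 and 2 describe the paths in other settings as well.

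*Dictionaries.* Let $\Theta$ be the closed convex hull of a compact set $\mathcal A$. Its extreme points lie in $\mathcal A$, by Milman's theorem. The Minkowski–Carathéodory theorem, applied to the face of $\theta$, then writes $\theta$ as a convex combination of at most $k(\theta)+1$ elements of $\mathcal A$. Thus least favorable increasing functions from $[0,1]$ to $[0,1]$ are finite staircases. If $\mathcal A$ consists of the functions $\pm(w\cdot x-t)_+$ on a cube, with $|w|,|t|\le1$, then least favorable signals are neural networks of finite width.

*Images.* Let $\Theta$ consist of the functions $f:[0,1]^2\to[0,1]$ with total variation at most $C$. Suppose that the essential range of $f$ contains $t_0<\dots<t_l$. The functions $g_i=\min(\max(f,t_{i-1}),t_i)-t_{i-1}$ are linearly independent. By the coarea formula, $f+\sum a_ig_i\in\Theta$ for all small $a$ with $\sum a_i(t_i-t_{i-1})=\sum a_i\,TV(g_i)=0$. Hence $k(f)\ge l-2$. A least favorable image therefore has finitely many gray levels, at most $k(f)+3$.

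We have not shown that the logarithms in Theorems 3 and 4 are needed. Nor have we found the order of $N$ when $p\ne q$.

## 7 Proofs and Details

By rescaling we take $\varepsilon=1$. Constants in $\lesssim$ and $O(\cdot)$ are absolute in Sections 7.1–7.3, and afterwards depend only on $(\sigma,p,q)$ or $m$. An unadorned $E$ averages over both prior and data. For a random variable $X$, $\|X\|_a$ is its $L_a(P_\theta)$ norm. We call $\Theta$ *star-shaped* if $t\Theta\subset\Theta$ for $0\le t\le1$. Any convex set is star-shaped after a translation.

### 7.1 Preliminaries

Bounded estimators have risks that are Lipschitz on bounded sets. So $b$ is an infimum of weakly continuous functionals of the prior, and it attains its maximum at some $\pi$. Mix $\pi$ with mass $t$ at $\theta\in\Theta$, and let $r_t$ be the risk of the resulting Bayes rule. Then $b(\pi)\ge(1-t)b(\pi)+tr_t(\theta)$. Letting $t\to0$ gives $r(\theta)\le b(\pi)$, which proves (3). Every minimax estimator is Bayes for every least favorable prior, and the $P_\theta$ are mutually absolutely continuous. This gives uniqueness of $\delta$.

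Let $\Sigma=\operatorname{Cov}(\theta\mid y)$ and $u=\theta-\delta$. For $h\in H$, the posterior at $y+h$ is the posterior at $y$ tilted by $e^{\langle h,\theta\rangle}$. Hence $\delta$ is smooth under such shifts, with bounded derivative $\Sigma$. Note that $E\operatorname{tr}\Sigma=D$.

**Lemma 1** *If $\Theta$ is compact and star-shaped, then $E\operatorname{tr}\Sigma^2\le D$ and $E(\operatorname{tr}\Sigma)^2\lesssim D^2$.*

*Proof.* By (3), for $\theta\in\operatorname{supp}\pi$,

$$0\le\frac{d}{dt}r(t\theta)\Big|_{t=1}=2E_\theta\langle u,(I-\Sigma)\theta\rangle .$$

Average over $\pi$, write $\theta=\delta+u$, and condition on $y$. The result is $0\le E\operatorname{tr}\Sigma-E\operatorname{tr}\Sigma^2$.

For the second bound we use the selection device of Nemirovski and Yudin (1983). By randomization, turn $y$ into five independent observations with noise variance $5$. Each yields an estimate with risk at most $R(\Theta,\sqrt5)=5R(\Theta/\sqrt5,1)\le5D$. Let $\hat\theta$ be the one around which the smallest ball contains three of the five. If three estimates lie within $t$ of $\theta$, then $|\hat\theta-\theta|\le3t$. So $P_\theta(|\hat\theta-\theta|>3t)\le10(5D/t^2)^3$, and $E|\hat\theta-\theta|^4\lesssim D^2$. Finally, $\operatorname{tr}\Sigma\le E(|\hat\theta-\theta|^2\mid y)$, and Jensen's inequality applies. ∎

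### 7.2 Proof of Theorem 1

If $d=0$, then (5) forces $k=0$. Otherwise put $A=(\operatorname{diam}\Theta)^2/d$, so that $L/d$ is a probability density bounded by $A$. For $t>0$,

$$\log E_\theta e^{-t\chi}=k\{t-\tfrac12\log(1+2t)\}\le kt^2.$$

Jensen's inequality under the density $L/d$ gives $-tE_\theta L\chi/d\le\log A+kt^2$. Optimizing in $t$, we find $-E_\theta L\chi\le2d\sqrt{k\log A}$. Also $E_\theta W\le\sqrt{kd}$. Thus (5) yields $\sqrt k\le2\sqrt d+d\sqrt{\log A}$ for every finite $k\le k(\theta)$, and (6) follows. ∎

### 7.3 Proof of Theorem 2

*Upper bound.* Fix $\theta\in\operatorname{supp}\pi$, and use (5) with $\hat\theta=\delta$ and $k=k(\theta)$. Gaussian integration by parts gives $E_\theta W=E_\theta\operatorname{tr}Q\Sigma\ge0$ and $E_\theta\chi X=E_\theta\langle Qz,\nabla X\rangle$. Taking $X=L$ and then $X=W$,

$$E_\theta L\chi=-2E_\theta\langle u,\Sigma Qz\rangle,\qquad E_\theta W\chi=E_\theta\langle Qz,\Sigma Qz\rangle+E_\theta W.$$

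The second identity shows that $E_\theta\langle Qz,\Sigma Qz\rangle\le\sqrt{2k}\,\|W\|_2$. Put $a(\theta)=E_\theta\langle u,\Sigma u\rangle$. The Cauchy–Schwarz inequality in the first identity now gives

$$|E_\theta L\chi|\le2a(\theta)^{1/2}(2kE_\theta W^2)^{1/4}.$$

The second moment identity of Stein (1981) reads

$$E_\theta(W-\operatorname{tr}Q\Sigma)^2=E_\theta|Qu|^2+E_\theta\operatorname{tr}(Q\Sigma Q)^2.$$

Hence $E_\theta W^2\le g(\theta):=2D+2E_\theta\operatorname{tr}\Sigma^2+2E_\theta(\operatorname{tr}\Sigma)^2$, and (5) becomes

$$k(\theta)\le2E_\theta\operatorname{tr}\Sigma+a(\theta)^{1/2}\{2k(\theta)g(\theta)\}^{1/4}.$$

Lemma 1 gives $E_\pi a=E\operatorname{tr}\Sigma^2\le D$ and $E_\pi g\lesssim D+D^2$. The mean $\bar k=E_\pi k$ is finite by Theorem 1. By Hölder's inequality,

$$\bar k\lesssim D+D^{1/2}\{\bar k(D+D^2)\}^{1/4},$$

which implies (7).

*Lower bound.* We construct a body on which a signal that uses its full budget is detected, and so becomes easier to estimate. For a large integer $k$, put

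$$\tau=12k^{3/4},\qquad\Delta=\tau^2/k,\qquad G=\Delta/20,\qquad M=\big\lceil k/P(\chi^2_k>k+\tau-2G)\big\rceil .$$

Let $\theta=(x_i,x_i')_{i\le M}$, with $x_i\in\mathbb R^k$ and $x_i'\in\mathbb R^{k'}$, and set

$$\Theta=\Big\{\theta:\sum_i\max(|x_i|,|x_i'|/3)\le\sqrt\tau\Big\},\qquad\Theta_0=\{\theta\in\Theta:|x_i'|\le3|x_i|\text{ for all }i\}.$$

On $\Theta$ we have $|\theta|^2\le10\tau$. Off $\Theta_0$, some $x_i$ can be moved freely, so $k(\theta)\ge k$. Write $y_i$ for the observation of $x_i$.

We first show that $D\ge10\tau-4G$ if $k'$ is large enough. Choose a block $i^*$ uniformly. Draw $x_{i^*}$ and $x'_{i^*}$ independently and uniformly from the spheres of squared radii $\tau-3G$ and $9\tau$, and set the other blocks to zero. The Bayes risk is $10\tau-3G$ minus the mean square of the posterior mean.

Let $\xi$ be the inner product of two independent draws from the second sphere. As $k'\to\infty$ with $k$ fixed, $Ee^\xi\to1$ and $E\xi e^\xi\to0$. These are the second moments, under pure noise, of the mixture likelihood ratio for a primed block and of the numerator of its posterior mean. So the primed data approach pure noise in total variation, and the primed part of the posterior mean tends to zero. It therefore suffices to consider the unprimed problem.

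There the posterior mean of $x_i$ is $p_ig(y_i)$, where $p_i$ is the posterior probability that $i^*=i$, and $g$ is the posterior mean for the first sphere. The Bessel function bound $I_{k/2}(t)/I_{k/2-1}(t)\le t/k$ gives $|g(y_i)|\le\tau|y_i|/k$. Thus

$$E\sum_ip_i^2|g(y_i)|^2=E\,p_{i^*}|g(y_{i^*})|^2\le\Delta\{Ep_{i^*}+o(1)\}.$$

The $p_i$ are ordered as the $|y_i|$. The number of null blocks with $|y_i|^2>k+\tau-2G$ is binomial with mean at least $k-1$. By Chebyshev's inequality, the true block exceeds this level with probability at most $(2k+4\tau)/G^2$, whose limit is less than $0.04$. Hence $Ep_{i^*}<0.04$ for large $k$, and the claim follows.

Now estimate each $x'_i$ by zero. Estimate $x_i$ by $\sqrt\Delta\,y_i/|y_i|$ on the event $A_i=\{|y_i|^2>k+\tau-G\}$, and by zero otherwise. The risk is

$$|\theta|^2+\sum_iE_\theta\big(\Delta-2\sqrt\Delta\,\langle y_i,x_i\rangle/|y_i|\big)1_{A_i}.$$

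The $i$th term is at most $\Delta P_\theta(A_i)$, since $E_\theta(\langle y_i,x_i\rangle\mid|y_i|)\ge0$. There are three kinds of block, and the following estimates are uniform on $\Theta$.

(a) If $|x_i|\le1/k$, then $A_i$ implies $|z_i|^2>k+\tau-G-1$. Beyond $k+\tau/2$, the $\chi^2_k$ density has logarithmic derivative at most $-\tau/(8k)$. So these $P_\theta(A_i)$ sum to at most $(k+1)e^{-(G-1)\tau/(8k)}=o(1)$.

(b) At most $k\sqrt\tau$ blocks have $k^{-2}<|x_i|^2\le3\tau/4$. By Bernstein's inequality, each has $P_\theta(A_i)\le e^{-c\sqrt k}$.

(c) At most one block has $|x_i|^2>3\tau/4$. For it, $\langle y_i,x_i\rangle/(\sqrt\Delta|y_i|)-|x_i|^2/\tau\to0$ in $L_1$. Its term is therefore at most $-\frac12\Delta P_\theta(A_i)+o(\Delta)$. If $|x_i|^2\ge\tau-G$, the central limit theorem gives $P_\theta(A_i)\ge\frac12-o(1)$, and the term is at most $-5G+o(G)$.

If $\theta\in\Theta_0$ and every $|x_i|^2<\tau-G$, then $|\theta|^2\le10\sqrt{\tau(\tau-G)}\le10\tau-5G$. So the risk is at most $10\tau-5G\,1_{\Theta_0}(\theta)+o(G)$ everywhere. Integrating against a least favorable prior,

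$$10\tau-4G\le D\le10\tau-5G\,\pi(\Theta_0)+o(G).$$

Hence $\pi(\Theta_0)\le4/5+o(1)$. It follows that $E_\pi k(\theta)\ge k/6$ for large $k$, while $D\sim120k^{3/4}$. ∎

### 7.4 Tools for counting terms

In this subsection $\Theta$ is compact and star-shaped. For any estimator $\delta'$ with risk $r'$, orthogonality of the posterior mean gives

$$E|\delta'-\delta|^2=E_\pi r'-D. \tag{8}$$

The next lemma turns closeness of estimators into closeness of losses.

**Lemma 2** *Let $Q_I$ be finitely many mutually orthogonal projections. There are functions $\alpha_I,\beta_I\ge0$ such that, for $\pi$-almost all $\theta$,*

$$E_\theta\Big|\,|Q_I(\delta'-\theta)|^2-|Q_I(\delta-\theta)|^2\Big|\le\alpha_I(\theta)+\beta_I(\theta),$$

*with $E_\pi\sum\alpha_I\le2E|\delta'-\delta|^2$ and $E_\pi\sum\beta_I^2\le D$.*

*Proof.* Put $e_I=Q_I(\delta'-\delta)$, $\omega_I=e_I/|e_I|$, $s_I=\langle\omega_I,\Sigma\omega_I\rangle$ and $\xi_I=|\langle\omega_I,u\rangle|/\sqrt{s_I}$, with $0/0=0$. Then $E(\xi_I^2\mid y)\le1$. The difference of losses is $|e_I|^2-2\langle e_I,u\rangle$, which in absolute value is at most $|e_I|^2(1+\xi_I)+s_I\xi_I$. Let $\alpha_I$ and $\beta_I$ be the $E_\theta$-expectations of these two terms. The non-zero $\omega_I$ are orthonormal, so $\sum s_I^2\le\operatorname{tr}\Sigma^2$. Now condition on $y$ and use Lemma 1. ∎

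The losses will be integrated against variables $\psi$ satisfying

$$E_\theta\psi=0,\qquad\|\psi\|_a\lesssim a\quad(a\ge2). \tag{9}$$

Hölder's inequality gives $E_\theta|X\psi|\le\|X\|_1^{1-2/a}\|X\|_2^{2/a}\|\psi\|_a$. Taking $a=\log n$ for large $n$, we obtain

$$E_\theta|X\psi|\lesssim(1+E_\theta|X|)\log n\qquad\text{whenever }\|X\|_2\le n^{O(1)}. \tag{10}$$

**Lemma 3** *Given finitely many estimators with risks $r_\nu$, weights with $\sum e^{-c_\nu}\le1$, and $0<w<1$, there is an estimator whose risk at each $\theta\in H$ is at most*

$$\min_\nu\Big\{(1-w)^{-1}r_\nu(\sqrt{1-w}\,\theta)+4c_\nu/w\Big\}.$$

*Proof.* Split $y$ by randomization into independent observations $\sqrt{1-w}\,\theta+z_1$ and $\theta+w^{-1/2}z_2$. Apply the estimators to the first, and divide by $\sqrt{1-w}$. For fixed vectors $t_\nu$ and noise variance $1/w$, exponential weighting has risk at most $\min_\nu\{|t_\nu-\theta|^2+4c_\nu/w\}$ (Leung and Barron (2006); Dalalyan and Tsybakov (2008, Theorem 3)). Apply this to the second observation. ∎

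In all our applications, the bound for $r_\nu(\theta)$ also holds at $\sqrt{1-w}\,\theta$, because the constraints relax under contraction.

Soft thresholding of a $N(x,1)$ variable at $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(x^2,1+\lambda^2)$ (Donoho and Johnstone (1994)). Suppose that an orthonormal basis consists of $O(M)$ coarse elements and of groups $i=0,1,\dots$ of size $O(2^iM)$. Keep the coarse coefficients, and threshold group $i$ at $2\sqrt{i+1}$. This estimator is 1-Lipschitz, and its risk is

$$\lesssim M+\sum_{i\ge0}(i+1)\sum_{l\in\text{group }i}\min(\theta_l^2,1). \tag{11}$$

**Lemma 4** *Suppose that $D\asymp n\to\infty$, that $N(t\theta)=N(\theta)$ for $t>0$, and that $\beta>0$. Suppose that for each fixed $h\ge1$ and all large $n$, some estimator has risk on $\Theta$*

$$\lesssim n/h+\sum_{i\ge0}(i+1)\min\{N(\theta),\,(2^{-i}h)^\beta n\}, \tag{12}$$

*with a constant independent of $h$. Then $\pi\{N\le\eta n\}\to0$ for some $\eta>0$.*

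*Proof.* On $A=\{N\le\eta n\}$, bound each minimum by the geometric mean. The risk there is $\lesssim n(h^{-1}+\eta^{1/2}h^{\beta/2})$, which is at most $D/2$ for suitable $h$ and $\eta$. Combine this estimator with $\delta$ by Lemma 3, using $w=D^{-1/2}$. Integration against $\pi$ gives $D\le D\{1-\pi(A)/2\}+O(\sqrt D)$. ∎

### 7.5 Proof of Theorem 3

We write $i$ for the index $(j,l)$, and $L$ for the loss of $\delta$.

#### 7.5.1 Part (i)

Choose $\kappa\in(1,2)$ with $\kappa\ge\max(p,q)$. By the reverse Minkowski inequality, $\|\theta\|^\kappa$ is a concave function of the sequence $(|\theta_i|^\kappa)$. Fix $\theta\in\operatorname{supp}\pi$ and a set of $k+1\ge2$ of its non-zero co-ordinates. For $v$ supported on this set, move these co-ordinates along

$$\theta_i(t)=\theta_i(1+\kappa tv_i/\theta_i)^{1/\kappa}.$$

Then $|\theta_i(t)|^\kappa$ is affine in $t$, $\theta_i'(0)=v_i$ and $\theta_i''(0)=(1-\kappa)v_i^2/\theta_i$. Orthogonality to a supergradient is one linear condition on $v$, and it ensures that $\|\theta(t)\|\le\|\theta\|$ for small $|t|$. So by (3) there is a $k$-dimensional subspace, with projection $Q$, on which

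$$r''(v)\le(\kappa-1)\sum_iv_i^2\,\partial_ir/\theta_i. \tag{13}$$

We next bound $\partial_ir/\theta_i$. With $x=\theta_i$,

$$\partial_ir=2x-2E_\theta\delta_i+E_\theta Lz_i.$$

Symmetrizing $\pi$ in the $i$th co-ordinate gives another least favorable prior, with the same posterior mean. So $\delta_i$ is odd in $y_i$ and has the sign of $y_i$, while the other components of $\delta$ are even in $y_i$. Consequently $E_\theta\delta_i/x\ge0$, and $L+2x\delta_i$ is even in $y_i$.

Write $E_\theta(z_i\mid|y_i|)=xh_i$, where $h_i=x^{-1}y_i\tanh(xy_i)-1$. The residual $z_i-xh_i$ has variance at most one, and is orthogonal to functions even in $y_i$. Hence

$$E_\theta L(z_i-xh_i)=-2xE_\theta(\delta_i-x)(z_i-xh_i).$$

With $r_i=E_\theta(\delta_i-\theta_i)^2$, we conclude that

$$\partial_ir/\theta_i\le2+2\sqrt{r_i}+E_\theta Lh_i.$$

The $h_i$ are independent and centered. Considering $|x|\le1$ and $|x|>1$ separately shows that $|h_i|\le(1+|z_i|)^2$.

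Now sum (13) over an orthonormal basis, using (4), $\sum Q_{ii}=k$, $\sum Q_{ii}^2\le k$ and $\sum r_i\le D$. This gives

$$2(2-\kappa)\sqrt k\le6\sqrt D+E_\theta L\psi,\qquad\psi=k^{-1/2}\Big\{(\kappa-1)\sum_iQ_{ii}h_i-\chi\Big\}. \tag{14}$$

Bernstein's inequality, applied to each of the two sums, shows that $\psi$ satisfies (9). Since $L\le(\operatorname{diam}\Theta)^2$, (14) bounds $k$ uniformly on $\operatorname{supp}\pi$. ∎

#### 7.5.2 Part (ii)

Let $\kappa=\min(p,q)>2$. Now $\|\theta\|^\kappa$ is subadditive in $(|\theta_i|^\kappa)$. If $v$ is supported on finitely many zero co-ordinates of $\theta\in\operatorname{supp}\pi$, then $\|\theta+tv\|^\kappa\le C^\kappa+|t|^\kappa\|v\|^\kappa$. Thus $\theta+tv$ lies within $o(t^2)$ of $\Theta$, and (3) gives $r(\theta\pm tv)\le r(\theta)+o(t^2)$. So $r''\le0$ on the span of the zero co-ordinates. This property and star-shapedness are all that the proofs of (6) and (7) require. ∎

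#### 7.5.3 Part (iii)

Put $n=C^{2/(2\sigma+1)}$, $\Gamma=\sqrt{n\log n}$ and $T(\theta)=\|\theta\|^p/C^p$. Let $B(t)$ be the supremum of the Bayes risk over priors with $ET\le t$, and let $B=B(1)$. We use the following results of Donoho and Johnstone (1998), which are summarized in Johnstone (1994, Sections 5.1 and 6):

- $D\sim B$, and $B(t)\asymp nt^{2/(p(2\sigma+1))}$ for $t\ge1$ and large $n$.
- The minimax Bayes problem with $ET\le1$ has a saddle point $(\delta^0,\pi^0)$. The prior $\pi^0$ has independent co-ordinates, and $\delta^0$ is its co-ordinatewise posterior mean.

*Lower bound.* On $\Theta$, $\sum_l|\theta_{jl}|^p\le n(n2^{-j})^{sp}$. Apply (11) with the levels below $j_0$ as the coarse part, where $2^{j_0}\asymp n/h$. This gives (12) with $\beta=sp$, and Lemma 4 applies.

*The gap between $B$ and $D$.* We show that

$$B\le D+O(\Gamma). \tag{15}$$

Let $r^0$ be the risk of $\delta^0$. The function $t\mapsto\sup\{Er^0:ET\le t\}$ is concave, dominates $B(t)$, and equals $B$ at $t=1$. A supergradient $\lambda$ at $1$ therefore satisfies $\lambda\asymp n$ and

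$$r^0(\theta)\le B+\lambda(T(\theta)-1),$$

with equality $\pi^0$-almost surely. Writing $L_i^0=(\delta^0_i-\theta_i)^2$, we thus have under $\pi^0$

$$\operatorname{Var}(\lambda T)=\operatorname{Var}r^0(\theta)\le\operatorname{Var}\sum_iL_i^0\le\sum_iE(L_i^0)^2.$$

The errors $\delta_i^0-\theta_i=z_i-E(z_i\mid y_i)$ are uniformly sub-Gaussian under $\pi^0$. So at level $j$, $E(L^0_i)^2\lesssim(j+1)EL^0_i+4^{-j}$. Let $B_j$ be the Bayes risk of level $j$. Comparison with soft thresholding gives $B_j\lesssim2^je^{-2j}+(j+1)C^p2^{-jsp}$. Since also $\sum B_j=B$, it follows that $\sum(j+1)B_j\lesssim n\log n$. Hence $nE(T-1)_+\lesssim\Gamma$.

Take the minimax estimators for $\{T\le t\}$, with $t$ in a grid of mesh $1/\lceil n\rceil$ in $[1,2]$. Their maximum risks are at most $t^{2/p}D$. Add $\delta^0$ to this family to cover $T>2$. At each $\theta$, some member has risk at most $D+O(1)+O(n)(T-1)_+$. Apply Lemma 3 with equal weights and $w=\Gamma/n$, and integrate against $\pi^0$. This proves (15).

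*Upper bound.* Choose $J=O(\log n)$ so that the levels above $J$ have energy at most one on $\Theta$. Define $\delta'_i=0$ on these levels. On the others, let $\delta_i'$ be the projection of $\delta_i^0$ on $[y_i-\Lambda,y_i+\Lambda]$, where $\Lambda$ is a large multiple of $\sqrt{\log n}$.

If $|z_i|\le\Lambda$, projection does not increase the $i$th loss, and leaves it at most $4\Lambda^2$. Otherwise that loss is at most $4z_i^2$. So on $\Theta$ the total loss $L'$, a sum of independent terms, satisfies

$$E_\theta L'\le B+O(1),\qquad\operatorname{Var}_\theta L'\le4\Lambda^2E_\theta L'+O(1)\lesssim\Gamma^2.$$

By (8), (15) and Lemma 2 with a single projection, $E|L-L'|\lesssim\Gamma$ under $\pi$. In (14), take $k=N(\theta)-1$ and write $L=L'+(L-L')$. Use the variance bound for the first term and (10) for the second. Then

$$E_\pi\sqrt N\lesssim\Gamma\log n=\sqrt n\,\log^{3/2}n.$$

Markov's inequality completes the proof. ∎

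### 7.6 Proof of Theorem 4

Suppose that $f^{(m)}$ has non-zero restrictions $\nu_0,\dots,\nu_l$ to disjoint sets. Multiplying them by $1+a_i$, with $a$ small and $\sum a_i\|\nu_i\|=0$, leaves $T$ unchanged. Hence $N(f)\le k(f)+1$, and the first assertion follows from Theorem 1.

#### 7.6.1 A penalized problem

The isometric dilation $f\mapsto a^{-1/2}f(\cdot/a)$ multiplies lengths by $a$ and $T$ by $a^{1/2-m}$. We may therefore work on long intervals with unit noise.

Divide an interval of length $\ell$ into cells of length $h$, and use the piecewise polynomial wavelets of Alpert (1993). Each dyadic subinterval $I$ of a cell carries $m$ orthonormal wavelets, orthogonal to polynomials of degree less than $m$. By Taylor's formula, their coefficients are $O(|I|^{m-1/2}T(f;I))$. In particular they vanish if $I$ has no interior knot. So the estimator in (11) has risk

$$\lesssim\ell/h+\sum_{i\ge0}(i+1)\min\{N(f),\,(2^{-i}h)^{m-1/2}T\}. \tag{16}$$

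Taking $h$ comparable to a small constant, we obtain a constant $K$ and, for each $\ell\ge1$, a 1-Lipschitz estimator $\tilde f$ with

$$E_f|\tilde f-f|^2\le(K\ell+T)/40. \tag{17}$$

For $\ell\ge1$ define

$$V(\ell)=\sup_\nu\{b(\nu)-E_\nu T\},\qquad\mu=\limsup_{\ell\to\infty}V(\ell)/\ell,$$

where $\nu$ ranges over priors on $L_2[0,\ell]$ with $E_\nu(|f|^2+T)<\infty$. By dilation, $V$ is non-decreasing and tends to infinity. By (17), $V(\ell)\lesssim\ell$, so $\mu<\infty$.

**Lemma 5** *$V(\ell)\le\mu\ell+O(1)$. In particular, $\mu>0$.*

*Proof.* We may take $\ell\ge7$. Choose $\nu$ with $b(\nu)-ET\ge V(\ell)-1$. Call $[3,\ell-3]$ the core, and the two remaining intervals the margins. Let $b^\circ$ be the part of $b(\nu)$ incurred on the core, and $\tau$ the expected value of $T$ summed over the margins. By (17), $b(\nu)\le b^\circ+O(1)+\tau/2$. Discarding the data outside the core shows that $b^\circ\le V(\ell-6)+ET-\tau$. As $V$ is non-decreasing, these inequalities give

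$$\tau=O(1),\qquad b^\circ-ET\ge V(\ell)-O(1).$$

We now join $M$ independent copies $(f_i,y_i)$ of signal and data. Place them on intervals of length $\ell$, with consecutive intervals overlapping in three unit cells $O^-,O^0,O^+$, listed from left to right. Let $(\varphi_i)$ be a smooth partition of unity that passes from copy $i$ to copy $i+1$ within $O^0$, with a fixed profile.

Let $\Pi^\pm$ be the least squares fit on $O^\pm$ by a polynomial of degree less than $m$. Define polynomials $p_i$ and a signal $g$ by

$$p_1=0,\qquad p_{i+1}=p_i+\Pi^+y_i-\Pi^-y_{i+1},\qquad g=\sum_i\varphi_i(f_i+p_i).$$

On an overlap, the two functions being blended differ by $(f_i-\Pi^+y_i)-(f_{i+1}-\Pi^-y_{i+1})$. By Taylor's formula, this difference and its first $m-1$ derivatives have expected $L_1$ norm $O(1+\tau)$ there. Leibniz' rule then gives $ET(g)\le M\{E_\nu T+O(1)\}$.

With a further independent white noise $z'$, form

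$$Y=\sum_i\varphi_i(y_i+p_i)+\Big(1-\sum_i\varphi_i^2\Big)^{1/2}z'.$$

Then $Y-g$ is standard white noise. It is independent of $g$, because the polynomials use the noise of copy $i$ only where $\varphi_i=0$. On the $i$th core, $g=f_i+p_i$. So an estimator of $g$ from $Y$ yields an estimator of $f_i$ on that core from $(y_1,\dots,y_M,z')$, and its risk is at least $b^\circ$. The Bayes risk for $g$ is therefore at least $Mb^\circ$. Hence $V(M\ell)\ge M\{V(\ell)-O(1)\}$, and we let $M\to\infty$. ∎

Dilate $\Theta$ so that it becomes the ball $T\le T_0$ on $[0,\ell_0]$, where

$$T_0\ell_0^{m-1/2}=C,\qquad\mu\ell_0=(m-\tfrac12)T_0.$$

Put $n=T_0+\mu\ell_0$ and $\Gamma=\sqrt{n\log n}$. Then $n\asymp\ell_0\asymp C^{2/(2m+1)}$. On an interval of length $\ell\ge1$ we have two further estimators. In each, the polynomial part is estimated by least squares, at cost $m$.

(A) There is an estimator with risk at most $D+m$ whenever $T+\mu\ell\le n$. Indeed, $(T_0,\ell_0)$ maximizes $T\ell^{m-1/2}$ under this constraint, so we may dilate and use $\delta$.

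(B) There is an estimator with risk at most $T+\mu\ell+O(1)$ whenever $T\le n$. To see this, consider the compact convex set of functions orthogonal to the polynomials and having $T\le n$. The estimators with values in this set form a weakly compact convex subset of $L_2(P_0;H)$, on which each risk is convex and lower semicontinuous. Apply the minimax theorem (Sion (1958)) to risk minus $T$, against finitely supported priors. The value is at most $V(\ell)$, and Lemma 5 applies.

**Lemma 6** *$n-O(\Gamma)\le D\le n+O(1)$.*

*Proof.* The upper bound is (B). For the lower bound, suppose that $G=n-D>0$. Let $f$ be a function on $[0,M]$, with $M$ an integer. Define the size of an interval $I$ to be $T(f;I)+\mu|I|$, and let $U$ be the size of $[0,M]$.

Working from the left, take the longest run of unit cells, possibly empty, with size $x\le n$. Append the next cell to form a piece of size $X>n$, and repeat. There are at most $U/n$ such pieces, and possibly a final run.

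On each run use whichever of (A) and (B) has the smaller bound. On each appended cell use (17). The risk on a piece is then at most

$$\min(D,x)+\tfrac12(X-x)+O(1)\le\tfrac12(D+X)+O(1)\le X\Big(1-\frac G{2n}\Big)+O(1).$$

The final run contributes $O(n)$.

The run lengths and the choices between (A) and (B) have a prefix code of length $O(\log n)$ per run. Apply Lemma 3 to all such descriptions, with $w=\Gamma/n$. We obtain a single estimator whose risk at every $f$ is at most

$$\vartheta\,(T+\mu M)+c(n),\qquad\vartheta=1-\frac G{2n}+O(\Gamma/n),$$

where $c(n)$ does not depend on $M$. If $\vartheta<1$, then $V(M)\le\vartheta\mu M+c(n)$ for all $M$, contrary to the definition of $\mu>0$. Hence $G\lesssim\Gamma$. ∎

Thus $D\asymp n$. The lower bound in Theorem 4 now follows from (16) and Lemma 4.

#### 7.6.2 Estimators on dyadic intervals

Increase $K$ so that $T_0\le K\ell_0$. Call an interval $I$ *heavy* for $f$ if $T_I=T(f;I)>K|I|$. For $|I|=\ell\ge1$, project the estimator (B) on the ball with center $\tilde f$ and radius $\rho=\sqrt{K\ell/5}$. Let $L_I$ be the resulting loss. We claim that, for $T_I\le n$,

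$$E_fL_I\le T_I+\mu\ell+O(1)-\tfrac12T_I1\{I\text{ heavy}\},\qquad\|L_I\|_2\lesssim\ell+T_I. \tag{18}$$

Put $Z=|\tilde f-f|$. The Gaussian Poincaré inequality gives $\operatorname{Var}_fZ\le1$ and $\operatorname{Var}_fZ^2\le4E_fZ^2$. Since $L_I\le2\rho^2+2Z^2$, (17) gives the second bound in (18). It also gives $E_fL_I\le T_I/2$ when $I$ is heavy.

If $I$ is not heavy, then $E_fZ\le\rho/2$. When $Z\le\rho$, the ball contains $f$, and projection does not increase the loss. When $Z>\rho$, we have $L_I\le4Z^2\le16(Z-E_fZ)^2$. So projection adds at most 16 to the risk, and (18) is proved.

Let $\ell_j=2^{-j}\ell_0$, and choose $J$ with $1\le\ell_J<2$. For $0\le j\le J$, let $\delta^j$ apply these estimators separately on the $2^j$ dyadic intervals of length $\ell_j$. Summing (18) over these intervals, and using (8) and Lemma 6, we find

$$E|\delta^j-\delta|^2+\tfrac12E_\pi\sum_{|I|=\ell_j}T_I1\{I\text{ heavy}\}\lesssim2^j+\Gamma. \tag{19}$$

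Controlling the distance between optimizers at different scales by a defect of additivity is a device from quantitative homogenization; see Armstrong, Kuusi and Mourrat (2019).

#### 7.6.3 Completion of Theorem 4

Fix $f\in\operatorname{supp}\pi$. Let $[X]$ be the $L_2(P_f)$ norm of the projection of $X$ on the second Wiener chaos of $z$. The variable $\chi$ lies in this chaos and has variance $2k$. So (5) gives, for the loss $L$ of $\delta$,

$$\sqrt{k(f)}\le2\sqrt D+[L]. \tag{20}$$

Unit vectors in the second chaos satisfy (9), by hypercontractivity (Janson (1997, Theorem 5.10)). Hence (10) bounds $[X]$. Moreover, functions of the data on disjoint intervals have orthogonal projections.

Build a tree of dyadic intervals as follows. Start from $[0,\ell_0]$, and split an interval of level $j$ if $j<J$ and it is not heavy. The root is not heavy. So every interval $I$ of level $j$ in the tree has $T_I\le2K\ell_j$.

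Put $X_I=L_I$ at a leaf, and $X_I=L_I-L_{I'}-L_{I''}$ if $I$ splits into $I'$ and $I''$. The sum of all the $X_I$ telescopes to $L_{[0,\ell_0]}$. By (18), $\|X_I\|_2\lesssim\ell_j$. Let

$$S_j=\Big(\sum_I(E_f|X_I|)^2\Big)^{1/2},$$

where the sum is over the intervals of level $j$ in the tree. Orthogonality within each level and (10) give

$$[L]\lesssim\log n\,\Big\{E_f\big|L-L_{[0,\ell_0]}\big|+\sum_{j=0}^J\big(2^{j/2}+S_j\big)\Big\}. \tag{21}$$

By Lemma 2 and (19), the first term in braces has $\pi$-mean $O(\Gamma)$. Also $S_J\lesssim2^{J/2}\lesssim\sqrt n$.

For $j<J$, apply Lemma 2 to both $\delta^j$ and $\delta^{j+1}$, with the projections on the intervals of level $j$. This bounds $E_f|X_I|$ at the intervals that split. The leaves at this level are heavy, so they have $E_fX_I\lesssim T_I$. By (19), in both cases $E_f|X_I|\le\alpha_I+\beta_I$, for non-negative functions satisfying

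$$E_\pi\sum\alpha_I\lesssim2^j+\Gamma,\qquad E_\pi\sum\beta_I^2\lesssim n.$$

Since also $E_f|X_I|\lesssim\ell_j$, we have

$$S_j\lesssim\min\Big\{\sum\alpha_I,\ \Big(\ell_j\sum\alpha_I\Big)^{1/2}\Big\}+\Big(\sum\beta_I^2\Big)^{1/2}.$$

Use the first entry of the minimum when $2^j\le\Gamma$. Otherwise use the second, recalling that $2^j\ell_j\asymp n$. In either case $E_\pi S_j\lesssim\Gamma$.

There are $O(\log n)$ levels. Since $N\le k+1$, (20) and (21) yield

$$E_\pi\sqrt N\lesssim\Gamma\log^2n=\sqrt n\,\log^{5/2}n.$$

By Markov's inequality, $\pi\{N>D\log^6D\}\lesssim(\log D)^{-1/2}\to0$. ∎
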